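\documentclass[11pt,leqno]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[shortlabels]{enumitem}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{assumption}{Assumption}
\newtheorem*{runningexample}{Running Example}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb E}
\newcommand{\V}{\mathbb V}
\newcommand{\R}{\mathbb R}
\newcommand{\G}{\mathcal G}
\newcommand{\F}{\mathcal F}
\newcommand{\T}{\mathcal T}
\newcommand{\GG}{\mathbb G}
\newcommand{\BB}{\mathbb B}
\newcommand{\WW}{\mathbb W}
\newcommand{\ZZ}{\mathbb Z}
\newcommand{\Ph}{\widehat P}
\newcommand{\Pb}{\bar P}
\newcommand{\Av}{\mathsf A}
\newcommand{\ind}[1]{\mathbf 1\{#1\}}
\newcommand{\step}[2]{\par\medskip\noindent{\bfseries\itshape Step #1: #2.}\enspace}

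\begin{document}
\title{Empirical Processes and $Z$-Estimation\\ under Arbitrarily Overlapping Clusters}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}\noindent
Giving each cluster total weight one restores functional inference under arbitrary cluster sizes, provided that the clusters are disjoint. This paper removes the proviso. Each observation may be any function of the independent shocks of the clusters containing it. Cluster sizes, the pattern of overlap and the number of clusters per observation are unrestricted, so every two observations may be dependent. Weights are chosen so that no cluster carries more than one unit, and $G^*$ denotes the largest attainable total weight. The main theorem bounds the weighted empirical process, over any function class, by a series of empirical processes of independent samples whose sizes start at about $G^*/4$. The Vapnik--Chervonenkis inequality, the uniform-entropy maximal inequalities and the uniform Donsker theorem therefore hold with $G^*$ as the sample size. For a class of sets of dimension $d$, the rate $\sqrt{d/G^*}$ is minimax on every design. The series is needed: an i.i.d.\ uniform law with rate $(\log\log n)^{-a}$ survives arbitrary overlap if $a>1$, and can fail if $a=1$. The results yield weak convergence and uniform bootstrap bands for non-smooth functional $Z$-estimators.
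\end{abstract}

\section{Introduction}

Conventional cluster-robust inference requires the largest cluster to be negligible (Hansen and Lee, 2019), and Chiang, Sasaki and Wang (2025) finds that applications often violate this requirement. One remedy proposed there weights each observation by the inverse size of its cluster. Yomakou, Taamouti and Tsyawo (2026) develops this size adjustment into a theory of functional $Z$-estimation. Its model-specific results rest on a transfer lemma: a score class with uniformly controlled entropy keeps that property when averaged within clusters. As the $G$ cluster averages are independent, the usual empirical-process tools then apply with sample size $G$, whatever the cluster sizes.

That argument needs a partition of the sample. In practice a worker belongs to a state and to an industry, a trade flow to two countries, and a region is exposed to the shocks of many sectors. Very large clusters occur in these settings too, but there are no independent cluster averages to work with. The question is whether size adjustment still delivers the distribution-free theory of empirical processes, and with what sample size.

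Existing results answer parts of this question. Davezies, D'Haultf\oe uille and Guyonvarch (2021) proves Donsker theorems for exchangeable arrays with a fixed number of dimensions, and Chen and Chiang (2026) and Chiang and Rafi (2026) treat semiparametric and non-smooth estimators on multiway arrays. Yap (2025) allows heterogeneous two-way clustering for finite-dimensional sums, subject to size restrictions. For general designs, Janson (2004) and Usunier, Amini and Gallinari (2006) average over subsamples of mutually independent observations. This gives nothing when all observations overlap.

The closest antecedent is Wang, Guo and Ramon (2017), which uses essentially the sampling model below, introduces the weights and proposes $G^*$ as an effective sample size. It proves exponential inequalities for a single function, closely related to those of Finner (1992) and to the read-$k$ bound of Gavinsky, Lovett, Saks and Srinivasan (2015). Such inequalities can be combined with covering numbers in the supremum norm or with brackets. They do not reach general Vapnik--Chervonenkis (VC) or uniform-entropy classes, whose theory depends on symmetrising independent summands.

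This paper supplies a substitute for symmetrisation. Theorem~\ref{thm:compare} bounds the size-adjusted empirical process of any overlapping design by a series of i.i.d.\ empirical processes. The bound involves the design only through its total weight and the laws from which the i.i.d.\ samples are drawn. Three conclusions follow. First, the classical distribution-free maximal inequalities hold with sample size $G^*$, and no estimator can improve on that sample size by more than constant factors. Second, a bounded class obeys the functional central limit theorem uniformly over all overlapping designs exactly when it does so uniformly over i.i.d.\ samples. Third, the corresponding statement for uniform laws of large numbers is false, and the threshold lies at the i.i.d.\ rate $1/\log\log n$. For $Z$-estimators, the results give uniform bands that are asymptotically valid on every design. A modified band is exact when two randomly chosen observations rarely share a cluster.

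Section~\ref{sec:setup} describes the sampling model and the weights. Section~\ref{sec:theory} states the general results, Section~\ref{sec:models} checks their conditions for three regression models, and Section~\ref{sec:end} concludes. All proofs are in the Supplementary Appendix.

\paragraph{Notation:} Write $Qf:=\int f\,dQ$, $\|f\|_Q:=(Qf^2)^{1/2}$ and $\|\lambda\|_\F:=\sup_{f\in\F}|\lambda f|$. The empirical measure of $n$ independent draws from $Q$ is $Q_n$. The centred Gaussian process with covariance $Q(ff')$ is $\WW_Q$, and $d_{BL}$ is the bounded-Lipschitz distance between laws, with outer expectations where needed. Every function class is indexed, in a jointly measurable way, by a Borel subset of a Polish space, so that its suprema are universally measurable. The positive constants $c$ and $C$ may change from line to line and never depend on the design.

\section{Overlapping Clusters and Size-Adjusted $Z$-Estimation}\label{sec:setup}

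\subsection{The sampling model}

A \emph{design} is a known collection of non-empty clusters $\G_1,\ldots,\G_G$ with union $\{1,\ldots,N\}$. Let $S_i:=\{g:i\in\G_g\}$ list the clusters of observation $i$.

\begin{assumption}[Sampling]\label{ass:sampling}
There are independent random elements $\xi_1,\ldots,\xi_G$ such that each observation $W_i$ is a measurable function of $(\xi_g)_{g\in S_i}$.
\end{assumption}

\noindent The shocks are unobserved, and their laws and the functions may differ across $g$ and $i$. Noise private to observation $i$, or to a cell containing it, can be stored as a component of any $\xi_g$ with $g\in S_i$. For a partition, Assumption~\ref{ass:sampling} says only that clusters are independent. It also covers the usual latent-variable representations of multiway and dyadic data, with any pattern of empty cells. It is stronger than assuming a dependency graph, and it is maintained throughout.

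\subsection{Size adjustment and the effective number of clusters}

Deterministic weights $w_i\ge0$ are \emph{admissible} if
\begin{equation}\label{eq:adm}
\sum_{i\in\G_g}w_i\le1,\qquad g=1,\ldots,G.
\end{equation}
All weights below are admissible. Define
\[
\nu:=\sum_{i}w_i,\qquad \Ph:=\frac1\nu\sum_iw_i\delta_{W_i},\qquad \Pb:=\E\Ph,\qquad \GG:=\sqrt\nu\,(\Ph-\Pb).
\]
The maximum of $\nu$ subject to \eqref{eq:adm} is the fractional matching number $G^*$, the value of a linear programme. For a partition, $G^*=G$ and inverse-size weights attain it. Under two-way clustering, K\"onig's theorem shows that $G^*$ is the least number of clusters that together contain the sample. Equal weights give $\nu=N/\max_g|\G_g|$.

\begin{runningexample}[Dense exposure]
Let $G=N$, and form the design by placing each observation in each cluster independently with probability $N^{-1/3}$. With probability tending to one, all clusters have size $(1+o(1))N^{2/3}$, so equal weights give $\nu\sim N^{1/3}$. Two given observations share no cluster with probability at most $\exp(-N^{1/3})$. Hence, with probability tending to one, every pair overlaps and no two observations need be independent.
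\end{runningexample}

Let $\psi_\tau(\cdot\,;t)\in\R^p$ be a score, with $\tau\in\T$ and $t\in\Theta\subset\R^p$. The size-adjusted estimator $\widehat\theta(\tau)$ approximately solves $\Ph\psi_\tau(\cdot\,;t)=0$. Its target $\theta_o(\tau)$ solves $\Pb\psi_\tau(\cdot\,;t)=0$. If all individual scores are centred at one structural parameter, that parameter is a zero for every choice of weights. Otherwise the target depends on the weights, as it does for disjoint clusters.

\section{Asymptotic Theory under Overlap}\label{sec:theory}

\subsection{Comparison with independent sampling}

For a random signed measure $\lambda$ and $r\ge1$, write $[\lambda]_r:=(\E\|\lambda\|_\F^r)^{1/r}$. The following is the main result.

\begin{theorem}[Comparison]\label{thm:compare}
Let the numbers $\rho_k\in(0,1/2]$ and the positive integers $m_k$ satisfy
\begin{equation}\label{eq:sizes}
m_k\,\rho_0\cdots\rho_{k-1}\le\nu\rho_k,\qquad k=0,1,\ldots.
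\end{equation}
There are random probability measures $\mu_0=\Ph,\mu_1,\mu_2,\ldots$, each with mean $\Pb$, that have the following property. Let $\widehat\mu_k$ be the empirical measure of $m_k$ points drawn independently from $\mu_k$. For every class $\F$ with a $\Pb$-integrable envelope and every $r\ge1$,
\begin{enumerate}[(a)]
\item $\displaystyle[\Ph-\Pb]_r\le\sum_{k\ge0}[\widehat\mu_k-\mu_k]_r$; and
\item $[\mu_k-\Pb]_r\le[\Ph-\Pb]_r$ for every $k$.
\end{enumerate}
\end{theorem}

\noindent Conditionally on $\mu_k$, the $k$th term in (a) is an ordinary i.i.d.\ empirical process. Any bound valid for all sampling laws can therefore be inserted. For $\nu\ge4$, the default choice is
\begin{equation}\label{eq:geom}
\rho_k=\tfrac14,\qquad m_k=\lfloor4^{k-1}\nu\rfloor,\qquad\text{so that}\qquad\sum_km_k^{-1/2}\le6\nu^{-1/2}.
\end{equation}

The idea of the proof is as follows. Resample about $\nu/4$ observations from $\Ph$, keep the shocks that they use, and redraw all other shocks. The resampled points are unchanged, so they approximate the new empirical measure as well as the old one. By \eqref{eq:adm}, any given shock has been kept with probability at most $1/4$. After the redrawn shocks are averaged out, each shock is four times less likely to matter to a random observation. The operation can then be repeated with a resample four times as large, until no shock remains.

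For a class $\F$ with envelope $F$, let
\[
J(\delta):=\int_0^\delta\sup_Q\sqrt{1+\log\mathcal N(\epsilon\|F\|_Q,\F,L^2(Q))}\,d\epsilon,
\]
where $\mathcal N$ is the covering number and $Q$ ranges over finitely supported laws.

\begin{corollary}[Maximal inequalities]\label{cor:max}
Let $\nu\ge4$. With a universal constant $C$:
\begin{enumerate}[(a)]
\item $\E\|\GG\|_\F\le CJ(1)\|F\|_{\Pb}$;
\item if $F\equiv1$ and $\Pb f^2\le\sigma^2$ for all $f\in\F$, where $0<\sigma\le1$, then
\[
\E\|\GG\|_\F\le CJ(\sigma)\Big(1+\frac{J(\sigma)}{\sigma^2\sqrt\nu}\Big);
\]
\item if $\F$ is a class of sets of VC dimension $d\ge1$, then $\Pr[\|\GG\|_\F>C\sqrt{d+x}\,]\le e^{-x}$ for all $x>0$.
\end{enumerate}
\end{corollary}

\noindent These are the i.i.d.\ inequalities of van der Vaart and Wellner (1996, Section~2.14; 2011), with $n$ replaced by $\nu$.

\subsection{Uniform consistency and optimality}

From here on, limits are taken along sequences of designs, weights and laws with $\nu\to\infty$. The class $\F$ is fixed, and the stage index is suppressed. For a bounded class, let $R_n(\F):=\sup_Q\E\|Q_n-Q\|_\F$. When clusters are disjoint, $R_n(\F)\to0$ suffices for a uniform law of large numbers. Under overlap a very slow rate is required.

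\begin{theorem}[Uniform law of large numbers]\label{thm:ulln}\quad
\begin{enumerate}[(a)]
\item If $\F$ is bounded and $R_n(\F)=O((\log\log n)^{-a})$ for some $a>1$, then $\E\|\Ph-\Pb\|_\F\to0$ along every sequence with $\nu\to\infty$.
\item There are a class of $[0,1]$-valued functions with $R_n(\F)=O(1/\log\log n)$ and a sequence with $\nu\to\infty$ along which $\|\Ph-\Pb\|_\F\to1$.
\end{enumerate}
\end{theorem}

\noindent By part (b), the series in Theorem~\ref{thm:compare} cannot be replaced by a constant multiple of $R_n(\F)$ for any single $n=n(\nu)\to\infty$.

The next result shows that $G^*$ is the correct sample size for each design separately. Let $\mathcal M(\F)$ be the minimax expected $\|\cdot\|_\F$-error for estimating a common marginal law of the $W_i$, over all joint laws obeying Assumption~\ref{ass:sampling} on the given design. Let $\mathcal M_n(\F)$ be the same quantity for $n$ i.i.d.\ observations. Randomised estimators are allowed.

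\begin{theorem}[Optimality]\label{thm:minimax}
On every design:
\begin{enumerate}[(a)]
\item $\mathcal M(\F)\ge\frac14\mathcal M_{\lceil2G^*\rceil}(\F)$ for every bounded class;
\item for a class of sets of VC dimension $d\ge2$, $\mathcal M(\F)$ lies between universal constant multiples of $\min\{1,\sqrt{d/G^*}\}$, and $\Ph$ with $\nu=G^*$ attains this order;
\item the minimax mean squared error for a common mean of real observations with variances at most one equals $1/G^*$.
\end{enumerate}
\end{theorem}

\subsection{Weak convergence}

Let $\F(\delta,Q):=\{f-f':f,f'\in\F\cup\{0\},\ \|f-f'\|_Q\le\delta\}$. For an envelope $F\ge1$ and $\delta\in(0,\infty]$, define
\[
\gamma(\delta):=\sup_Q\frac{\E\|\WW_Q\|_{\F(\delta,Q)}}{\|F\|_Q},
\]
where $Q$ again ranges over finitely supported laws.

\begin{assumption}[Complexity and moments]\label{ass:class}\quad
\begin{enumerate}[(a)]
\item $\gamma(\infty)<\infty$, and $\gamma(\delta)\to0$ as $\delta\downarrow0$.
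\item $\Pb F^2\ind{F>M}\to0$ as $M\to\infty$, uniformly along the sequence.
\end{enumerate}
\end{assumption}

\noindent By Dudley's entropy bound, $J(1)<\infty$ implies part (a). For constant $F$, part (a) is the condition by which Gin\'e and Zinn (1991) characterises uniform Donsker classes under i.i.d.\ sampling. Neither part involves the dependence.

\begin{theorem}[Functional central limit theorem]\label{thm:donsker}
Under Assumption~\ref{ass:class}:
\begin{enumerate}[(a)]
\item $\limsup\E\|\GG\|_\F<\infty$ and $\lim_{\delta\downarrow0}\limsup\E\|\GG\|_{\F(\delta,\Pb)}=0$;
\item $d_{BL}(\GG,\BB)\to0$ in $\ell^\infty(\F)$, where $\BB$ is a tight centred Gaussian process with the covariance of $\GG$. This covariance is at most that of the $\Pb$-Brownian bridge in the positive semidefinite order.
\end{enumerate}
Conversely, if $F$ is constant and (a) holds along every sequence of i.i.d.\ designs, then Assumption~\ref{ass:class} holds.
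\end{theorem}

\begin{runningexample}[continued]
Although all pairs overlap, $N^{1/3}$ acts as the sample size for every VC class. For real observations, part (b) and Anderson's inequality show that the Kolmogorov--Smirnov band computed with $n=\nu$ is asymptotically valid for the distribution function of $\Pb$.
\end{runningexample}

To treat $Z$-estimators, let $\F$ consist of all coordinates of the scores $\psi_\tau(\cdot\,;t)$, and write $\psi^o_\tau:=\psi_\tau(\cdot\,;\theta_o(\tau))$. Below, $\omega$ is a fixed non-decreasing function with $\omega(0+)=0$. The path $\theta_o$ and the matrices $H(\tau)$ may vary along the sequence.

\begin{assumption}[Identification and linearisation]\label{ass:z}
Uniformly in $\tau$ and along the sequence:
\begin{enumerate}[(a)]
\item $\Pb\psi_\tau^o=0$, and $\theta_o(\tau)\in\Theta$ is bounded away from $\partial\Theta$. For each $\epsilon>0$, $\|\Pb\psi_\tau(\cdot\,;t)\|$ is bounded away from zero on $\{t\in\Theta:\|t-\theta_o(\tau)\|\ge\epsilon\}$.
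\item $\|H(\tau)\|+\|H(\tau)^{-1}\|\le C$ and, with $u=t-\theta_o(\tau)$,
\[
\|\Pb\psi_\tau(\cdot\,;t)-H(\tau)u\|\le\|u\|\,\omega(\|u\|),\qquad\Pb\|\psi_\tau(\cdot\,;t)-\psi_\tau^o\|^2\le\omega(\|u\|).
\]
\item $\sup_\tau\|\Ph\psi_\tau(\cdot\,;\widehat\theta(\tau))\|=o_p(\nu^{-1/2})$.
\end{enumerate}
\end{assumption}

\begin{corollary}[Functional $Z$-estimation]\label{cor:z}
Under Assumptions~\ref{ass:class} and~\ref{ass:z},
\[
\sup_{\tau\in\T}\big\|\sqrt\nu\{\widehat\theta(\tau)-\theta_o(\tau)\}+H(\tau)^{-1}\GG\psi_\tau^o\big\|=o_p(1).
\]
Consequently $d_{BL}(\sqrt\nu(\widehat\theta-\theta_o),\ZZ)\to0$ in $\ell^\infty(\T)^p$, where $\ZZ(\tau):=-H(\tau)^{-1}\BB\psi_\tau^o$.
\end{corollary}

\noindent Neither the covariance kernel nor the Jacobian has to converge. The normalisation $\sqrt\nu$ corresponds to the worst case, and $\ZZ$ may degenerate when the actual dependence is weak.

\subsection{Multiplier bootstrap and uniform inference}

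Write $\widehat\psi_\tau:=\psi_\tau(\cdot\,;\widehat\theta(\tau))$. Let $\widehat H(\tau)$ have $j$th column $\sqrt\nu\,\Ph\{\psi_\tau(\cdot\,;\widehat\theta(\tau)+e_j/\sqrt\nu)-\widehat\psi_\tau\}$; any other uniformly consistent estimator of $H$ would serve. Let $\Psi(\tau)$ be the $N\times p$ matrix with rows $\sqrt{w_i/\nu}\,\widehat\psi_\tau(W_i)'$. Given the data and an $N\times N$ matrix $0\preceq A\preceq I$, draw $\zeta\sim N(0,A)$ and set
\[
\ZZ^*(\tau):=-\widehat H(\tau)^{-1}\Psi(\tau)'\zeta.
\]
For fixed $b\in\R^p$, let $c^*$ be the conditional $(1-\alpha)$-quantile of $\sup_\tau|b'\ZZ^*(\tau)|$. The band for $b'\theta_o(\cdot)$ is $b'\widehat\theta(\cdot)\pm c^*/\sqrt\nu$.

The choice $A=I$ treats the data as $\nu$ independent observations. A less conservative choice uses the multiway sandwich of Cameron, Gelbach and Miller (2011). Write $i\sim j$ if $S_i\cap S_j\ne\emptyset$, and define
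\[
\pi:=\frac1{\nu^2}\sum_{i\sim j}w_iw_j,\qquad
\widehat\Omega(\tau,\tau'):=\frac1\nu\sum_{i\sim j}w_iw_j\,\psi_\tau(W_i;\check\theta(\tau))\,\psi_{\tau'}(W_j;\check\theta(\tau'))'.
\]
Here $\check\theta$ is $\widehat\theta$ rounded, within $\Theta$, to the lattice of mesh $\nu^{-1/2}$; this is Le Cam's discretisation device. If each observation lies in at most $K$ clusters, then $\pi\le K/\nu$. Since $\widehat\Omega$ need not be positive semidefinite, fix a dense sequence $(\tau_l)$ in $\T$ and let $\widehat A$ minimise
\begin{equation}\label{eq:Ahat}
\sum_{l,m\ge1}2^{-l-m}\min\big\{1,\|\Psi(\tau_l)'A\Psi(\tau_m)-\widehat\Omega(\tau_l,\tau_m)\|\big\}\qquad\text{over }0\preceq A\preceq I.
\end{equation}

\begin{assumption}[Common zero and continuity]\label{ass:exact}
The set $\T\subset\R$ is compact, and $\Pb\|\psi^o_\tau-\psi^o_{\tau'}\|^2\le\omega(|\tau-\tau'|)$. For every $i$, $\E F(W_i)^4\le C$ and $\|\E\psi_\tau(W_i;t)\|\le C\|t-\theta_o(\tau)\|$.
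\end{assumption}

\begin{theorem}[Uniform inference]\label{thm:boot}
Suppose that Assumptions~\ref{ass:class} and~\ref{ass:z} hold.
\begin{enumerate}[(a)]
\item Let $A=I$. If $\Pb(b'H(\tau)^{-1}\psi^o_\tau)^2$ is uniformly bounded away from zero, the band has asymptotic coverage at least $1-\alpha$.
\item Let $A=\widehat A$, and suppose also that Assumption~\ref{ass:exact} holds and $\pi\to0$. Then the $d_{BL}$-distance between the conditional law of $\ZZ^*$ and the law of $\ZZ$ is $o_p(1)$. If $\V[b'\ZZ(\tau)]$ is uniformly bounded away from zero, the coverage tends to $1-\alpha$.
\end{enumerate}
\end{theorem}

\noindent Part (a) needs no common zero and no condition on the design beyond $\nu\to\infty$. Part (b) covers every $K$-way design with $K=o(\nu)$, whatever the cluster sizes. The next result explains why Assumption~\ref{ass:class} refers to laws other than $\Pb$, and why part (b) restricts the overlap.

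\begin{proposition}\label{prop:limits}
Let every pair of observations form a cluster, with $w_i=1/2$ and $\nu=N/2$.
\begin{enumerate}[(a)]
\item There are a fixed law $P$, a $P$-Donsker class of sets $\F$ and observations with marginal law $P$ such that $\|\Ph-P\|_\F=1$ for all $N\ge2$.
\item No estimator of the variance of $\GG f$, with $f(x)=x$, is consistent under all sequences of Gaussian laws with bounded variances that obey Assumption~\ref{ass:sampling}.
\end{enumerate}
\end{proposition}

\section{Model-Specific Verification}\label{sec:models}

Let $W=(Y,X)$. The scores of distribution regression (DR, with $\tau$ a threshold), quantile regression (QR) and expectile regression (ER) are, respectively,
\[
X\{\ind{Y\le\tau}-\Lambda(X't)\},\qquad X\{\tau-\ind{Y\le X't}\},\qquad X(Y-X't)\,|\tau-\ind{Y<X't}|.
\]
Take $F=1+\|X\|$ for DR and QR, and $F=1+\|X\|(|Y|+\|X\|\sup_{t\in\Theta}\|t\|)$ for ER.

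\begin{assumption}[Linear-index models]\label{ass:models}
The sets $\Theta$ and $\T$ are compact, with $\T\subset(0,1)$ for QR and ER. A fixed continuous path $\theta_o$ in the interior of $\Theta$ satisfies $\E[\psi^o_\tau(W_i)\mid X_i]=0$. Moreover, $\Pb XX'\succeq cI$ and $\E F(W_i)^4\le C$. Uniformly in $i$ and $\tau$:
\begin{enumerate}[(a)]
\item for DR, $\Lambda$ takes values in $(0,1)$, and $\Lambda'$ is positive, bounded and Lipschitz;
\item for QR, the density of $Y_i$ given $X_i$ is bounded, Lipschitz, and at least $c$ at $X_i'\theta_o(\tau)$;
\item for ER, that density is bounded.
\end{enumerate}
\end{assumption}

\begin{proposition}\label{prop:models}
Assumption~\ref{ass:models} implies Assumptions~\ref{ass:class}, \ref{ass:z}(a)--(b) and~\ref{ass:exact}.
\end{proposition}

\noindent Corollary~\ref{cor:z} and Theorem~\ref{thm:boot} thus apply to any approximate root in the sense of Assumption~\ref{ass:z}(c). All conditions in Assumption~\ref{ass:models} concern marginal laws, and the density conditions play no part in Assumption~\ref{ass:class}.

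\section{Conclusion}\label{sec:end}

Once no cluster carries more than one unit of weight, the distribution-free theory of empirical processes holds under arbitrary overlap, with the total weight as sample size. The largest total weight $G^*$ gives the minimax rate for every VC class on every design. The uniform Donsker property transfers without loss, whereas uniform laws of large numbers need an iterated-logarithmic rate. The optimality statements concern the worst case over dependence, and weakly dependent data may permit faster rates. The finite-sample accuracy of the bands has not been studied here.

\section*{References}
{\small
\begin{list}{}{\leftmargin1.5em\itemindent-1.5em\itemsep0pt}
\item Alon, N., S. Ben-David, N. Cesa-Bianchi and D. Haussler (1997). Scale-sensitive dimensions, uniform convergence, and learnability. \emph{J. ACM} 44, 615--631.
\item Cameron, A. C., J. B. Gelbach and D. L. Miller (2011). Robust inference with multiway clustering. \emph{J. Bus. Econ. Statist.} 29, 238--249.
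\item Chen, K. and H. D. Chiang (2026). Cross-fitting-free debiased machine learning with multiway dependence. arXiv:2602.11333.
\item Chernozhukov, V., D. Chetverikov and K. Kato (2015). Comparison and anti-concentration bounds for maxima of Gaussian random vectors. \emph{Probab. Theory Related Fields} 162, 47--70.
\item Chiang, H. D. and A. Rafi (2026). Maximum score and non-smooth M-estimators with multiway dependence. arXiv:2604.10232.
\item Chiang, H. D., Y. Sasaki and Y. Wang (2025). Genuinely robust inference for clustered data. arXiv:2308.10138v6.
\item Davezies, L., X. D'Haultf\oe uille and Y. Guyonvarch (2021). Empirical process results for exchangeable arrays. \emph{Ann. Statist.} 49, 845--862.
\item Finner, H. (1992). A generalization of H\"older's inequality and some probability inequalities. \emph{Ann. Probab.} 20, 1893--1901.
\item Gavinsky, D., S. Lovett, M. Saks and S. Srinivasan (2015). A tail bound for read-$k$ families of functions. \emph{Random Structures Algorithms} 47, 99--108.
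\item Gin\'e, E. and J. Zinn (1991). Gaussian characterization of uniform Donsker classes of functions. \emph{Ann. Probab.} 19, 758--782.
\item Hall, P. and C. C. Heyde (1980). \emph{Martingale Limit Theory and Its Application}. Academic Press.
\item Hansen, B. E. and S. Lee (2019). Asymptotic theory for clustered samples. \emph{J. Econometrics} 210, 268--290.
\item Hoffman, E. B., P. K. Sen and C. R. Weinberg (2001). Within-cluster resampling. \emph{Biometrika} 88, 1121--1134.
\item Janson, S. (2004). Large deviations for sums of partly dependent random variables. \emph{Random Structures Algorithms} 24, 234--248.
\item Ledoux, M. and M. Talagrand (1991). \emph{Probability in Banach Spaces}. Springer.
\item Madiman, M. and A. Barron (2007). Generalized entropy power inequalities and monotonicity properties of information. \emph{IEEE Trans. Inform. Theory} 53, 2317--2329.
\item Usunier, N., M.-R. Amini and P. Gallinari (2006). Generalization error bounds for classifiers trained with interdependent data. \emph{Advances in Neural Information Processing Systems} 18.
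\item van der Vaart, A. W. and J. A. Wellner (1996). \emph{Weak Convergence and Empirical Processes}. Springer.
\item van der Vaart, A. W. and J. A. Wellner (2011). A local maximal inequality under uniform entropy. \emph{Electron. J. Stat.} 5, 192--203.
\item Wang, Y., Z.-C. Guo and J. Ramon (2017). Learning from networked examples. arXiv:1405.2600.
\item Yap, L. (2025). Asymptotic theory for two-way clustering. \emph{J. Econometrics}; arXiv:2301.03805.
\item Yomakou, A. M., A. Taamouti and E. S. Tsyawo (2026). $Z$-estimation under unignorably large clusters. arXiv:2611.10925.
\end{list}}

\clearpage
\setcounter{section}{0}
\renewcommand{\thesection}{S.\arabic{section}}
\begin{center}{\Large\bfseries Supplementary Appendix}\end{center}

Section~\ref{app:main} proves the comparison theorem, Section~\ref{app:general} the remaining general results, and Section~\ref{app:models} the model-specific result. Observations with zero weight are dropped from all weighted sums.

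\section{Proof of Theorem~\ref{thm:compare}}\label{app:main}

For $B\subset\{1,\ldots,G\}$, let $\E_B$ integrate out the shocks outside $B$ and hold those in $B$ fixed. It maps random probability measures to random probability measures, and independence gives $\E_B\E_{B'}=\E_{B\cap B'}$. The construction uses finitely-valued auxiliary variables independent of $\xi=(\xi_g)$. Let $\Av$ average over these variables only. If $\lambda$ depends on $\xi$ and the auxiliary variables, and $B$ depends on the latter alone, Jensen's inequality gives
\begin{equation}\label{eq:jensen}
[\Av\,\E_B\lambda]_r\le[\lambda]_r.
\end{equation}
As the envelope is integrable, all integrals below converge absolutely for almost every $\xi$, simultaneously over $\F$.

\step1{Construct decreasing random sets of shocks}
Set $V_0:=\{1,\ldots,G\}$. Once $V_k$ is defined, take indices $I^1,\ldots,I^{m_k}$ with $\Pr[I^l=i]=w_i/\nu$, and sets $V^1,\ldots,V^{m_k}$ with the law of $V_k$. These are independent of each other and of everything constructed earlier. Put
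\[
U_k:=\bigcup_{l=1}^{m_k}(S_{I^l}\cap V^l),\qquad V_{k+1}:=V_k\cap U_k.
\]
Then, for every $g$,
\begin{equation}\label{eq:survive}
\Pr[g\in V_k]\le\rho_0\cdots\rho_{k-1}.
\end{equation}
Indeed, \eqref{eq:adm} gives $\Pr[g\in S_{I^l}]\le1/\nu$. If \eqref{eq:survive} holds for $k$, a union bound and \eqref{eq:sizes} give $\Pr[g\in U_k]\le m_k\nu^{-1}\rho_0\cdots\rho_{k-1}\le\rho_k$. Independence of $U_k$ and $V_k$ completes the induction.

\step2{Define the interpolating measures}
Let $\mu_k:=\Av\,\E_{V_k}\Ph$, a function of $\xi$ alone. Then $\mu_0=\Ph$ and $\E\mu_k=\Pb$. Since $\mu_k-\Pb=\Av\,\E_{V_k}(\Ph-\Pb)$, part (b) follows from \eqref{eq:jensen}. Moreover $\E_\emptyset(\Ph-\Pb)=0$, so
\[
[\mu_k-\Pb]_1\le\Pr[V_k\ne\emptyset]\,[\Ph-\Pb]_1\le G2^{-k}\cdot2\Pb F.
\]
The design is fixed here, so $\|\mu_k-\Pb\|_\F\to0$ almost surely as $k\to\infty$. By Minkowski's inequality,
\begin{equation}\label{eq:telescope}
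[\Ph-\Pb]_r\le\sum_{k\ge0}[\mu_k-\mu_{k+1}]_r.
\end{equation}

\step3{Express each increment as a resampling error}
Fix $k$. With the variables that define $U_k$, put
\[
\kappa_l:=\E_{V^l}\,\delta_{W_{I^l}},\qquad\bar\kappa:=\frac1{m_k}\sum_{l=1}^{m_k}\kappa_l.
\]
Three identities hold. First, $\Av\kappa_l=\mu_k$, because $I^l$ and $V^l$ are independent. Second, $\E_{U_k}\bar\kappa=\bar\kappa$, because $\kappa_l$ depends only on the shocks in $S_{I^l}\cap V^l\subset U_k$. Third, $\mu_{k+1}=\Av\,\E_{U_k}\mu_k$, because $U_k$ is independent of $V_k$. Together they give
\[
\mu_k-\mu_{k+1}=\Av\,\E_{U_k}(\bar\kappa-\mu_k).
\]
Hence $[\mu_k-\mu_{k+1}]_r\le[\bar\kappa-\mu_k]_r$ by \eqref{eq:jensen}.

\step4{Pass to an independent sample}
Given $\xi$, the $\kappa_l$ are i.i.d.\ random probability measures with mean $\mu_k$. They play the role of the independent cluster averages in Yomakou, Taamouti and Tsyawo (2026, Lemma~S.3.2), and the within-cluster resampling of Hoffman, Sen and Weinberg (2001) applies to them. Draw $Y_l$ from $\kappa_l$, independently over $l$. Given $\xi$ alone, the $Y_l$ are i.i.d.\ with law $\mu_k$; let $\widehat\mu_k$ be their empirical measure. Given $\xi$ and the auxiliary variables, $\widehat\mu_k$ has mean $\bar\kappa$. Jensen's inequality gives $[\bar\kappa-\mu_k]_r\le[\widehat\mu_k-\mu_k]_r$, and \eqref{eq:telescope} proves part (a). \qed

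\section{Proofs for the General Theory}\label{app:general}

Unless stated otherwise, $m_k$ is given by \eqref{eq:geom}. For a class $\mathcal H$ with envelope $2F$, let $\mathcal H_M^2:=\{h^2\ind{F\le M}:h\in\mathcal H\}$. Symmetrisation, the comparison of Rademacher with Gaussian averages, and the contraction principle (Ledoux and Talagrand, 1991, Lemmas~6.3 and~4.5, Theorem~4.12) give the i.i.d.\ bounds
\begin{equation}\label{eq:sym}
\E\|Q_m-Q\|_{\mathcal H}\le\frac{C}{\sqrt m}\E\|\WW_{Q_m}\|_{\mathcal H},\qquad
\E\|Q_m-Q\|_{\mathcal H^2_M}\le\frac{CM}{\sqrt m}\E\|\WW_{Q_m}\|_{\mathcal H}.
\end{equation}
They are applied conditionally on $\xi$, with $Q=\mu_k$. Note that $\E\widehat\mu_k=\Pb$.

\subsection{Proof of Corollary~\ref{cor:max}}

For finitely supported $Q$, Dudley's bound reads $\E\|\WW_Q\|_\F\le C\|F\|_QJ(\sup_f\|f\|_Q/\|F\|_Q)$.

\emph{Part (a).} By \eqref{eq:sym}, $[\widehat\mu_k-\mu_k]_1\le Cm_k^{-1/2}J(1)\|F\|_{\Pb}$. Sum over $k$.

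\emph{Part (b).} Let $s^2:=\max\{\sigma^2,\sup_k\E\sup_f\widehat\mu_kf^2\}$. As $J$ is increasing and concave, $\E\|\WW_{\widehat\mu_k}\|_\F\le CJ(s)$. By \eqref{eq:sym} with $M=1$, the expected norm of $\widehat\mu_k-\mu_k$ is at most $CJ(s)/\sqrt{m_k}$, both over $\F$ and over its squares. Theorem~\ref{thm:compare}(a) gives $\E\|\GG\|_\F\le CJ(s)$. Both parts of that theorem, applied to the squares, give $s^2\le\sigma^2+CJ(s)/\sqrt\nu$. Concavity gives $J(s)\le sJ(\sigma)/\sigma$, and therefore $s\le\sigma+CJ(\sigma)/(\sigma\sqrt\nu)$. Substituting this into $J(s)\le sJ(\sigma)/\sigma$ proves the claim.

\emph{Part (c).} The VC entropy bound $J(1)\le C\sqrt d$ and the bounded-differences inequality give $[Q_m-Q]_r\le C\sqrt{(d+r)/m}$ for all $Q$. Hence $[\GG]_r\le C\sqrt{d+r}$. Apply Markov's inequality with $r=\max\{x,1\}$. \qed

\subsection{Proof of Theorem~\ref{thm:ulln}}

\emph{Part (a).} Take $\rho_k=\nu^{-(3/2)^k/2}$ and $m_k=\lfloor1/\rho_k\rfloor$. Then $\rho_0\cdots\rho_{k-1}=\nu\rho_k^2$, so \eqref{eq:sizes} holds. For large $\nu$, $\log\log m_k\ge c(k+\log\log\nu)$. Hence
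\[
\E\|\Ph-\Pb\|_\F\le\sum_kR_{m_k}(\F)\le C(\log\log\nu)^{1-a}\to0.
\]

\emph{Part (b).} For a prime $q$, let $E_q$ be the set of non-zero vectors of $\mathbb F_q^{\,q}$, and let $\mathcal X_q:=[0,1]^{E_q}$. For $x,y\in\mathcal X_q$, let $D(x,y)\in\{0,\ldots,q\}$ be the least codimension of a linear subspace at whose non-zero vectors $x$ and $y$ agree. Intersecting subspaces shows that $D$ satisfies the triangle inequality. Define
\[
f_y(x):=1-\frac{\log(1+D(x,y))}{\log(1+q)},\qquad x,y\in\mathcal X_q,
\]
and extend $f_y$ by zero to the disjoint union of the spaces $\mathcal X_q$. Let $\F$ contain all these functions, for all $q$.

\step1{The uniform law fails under overlap}
Take one cluster for each $e\in E_q$, with a uniform shock $\xi_e$, and one observation for each linear hyperplane. The observation has coordinate $\xi_e$ at each $e$ in its hyperplane, and private uniform coordinates elsewhere. Each $e$ lies in at most a fraction $1/q$ of the hyperplanes, so equal weights with $\nu=q$ are admissible. Every observation is uniform on $\mathcal X_q$. For fixed $y$ it almost surely differs from $y$ in all coordinates, so $\Pb f_y=0$. For $y=(\xi_e)$, every observation has $D\le1$, so $\Ph f_y\ge1-\log2/\log(1+q)\to1$.

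\step2{The i.i.d.\ rate}
Call a set $\epsilon$-shattered if, for some level $s$, each of its subsets is realised by an $f\in\F$ that is at least $s+\epsilon$ on the subset and at most $s-\epsilon$ on the rest. Let $v(\epsilon)$ be the largest size of such a set. By Alon, Ben-David, Cesa-Bianchi and Haussler (1997, Sections~2--3), $R_n(\F)\le\epsilon$ once $n$ exceeds a fixed polynomial in $1/\epsilon$ and $v(c\epsilon)$. It therefore suffices to show that $v(\epsilon)\le\exp\exp(C/\epsilon)$.

Let $n\ge2$ points be $\epsilon$-shattered. The empty subset shows that $s\ge\epsilon$. The full subset then shows that the points lie in a single $\mathcal X_q$, and every non-empty subset is realised by some $f_y$ with $y\in\mathcal X_q$. Choose two of the points, $x$ and $x'$. Choose $f_y$ high at both, and $f_z$ high at $x$ and low at $x'$. Then
\[
(1+q)^{1-s+\epsilon}\le1+D(x',z)\le1+D(x',y)+D(y,x)+D(x,z)\le3(1+q)^{1-s-\epsilon},
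\]
so $q\le3^{1/(2\epsilon)}$. The values of $f_y$ at the $n$ points are determined by which points agree with $y$ in each coordinate, and each coordinate allows at most $n+1$ possibilities. Thus $2^n-1\le(n+1)^{q^q}$, which gives $n\le Cq^{2q}\le\exp\exp(C/\epsilon)$. \qed

\subsection{Two moment lemmas}

The variance bound in part (a) below is the variance-drop inequality of Madiman and Barron (2007). Lemma~\ref{lem:clt} is proved only in the form needed here.

\begin{lemma}\label{lem:moments}
Let $X_i$ be a centred function of the shocks in $S_i$, and $K_{ij}$ a square-integrable function of the shocks in $S_i\cup S_j$. Put $K_{i\cdot}:=\sum_jw_jK_{ij}$ and $K_{\cdot j}:=\sum_iw_iK_{ij}$. Then
\begin{enumerate}[(a)]
\item $\V[\sum_iw_iX_i]\le\sum_iw_i\V[X_i]$ and $\|\sum_iw_iX_i\|_{L^4}^2\le C\sum_iw_i\|X_i\|_{L^4}^2$;
\item $\V[\sum_{i,j}w_iw_jK_{ij}]\le3\,\E\big[\sum_iw_iK_{i\cdot}^2+\sum_jw_jK_{\cdot j}^2+\sum_{i,j}w_iw_jK_{ij}^2\big]$.
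\end{enumerate}
\end{lemma}

\begin{proof}
Let $d_g:=\E_{\{1,\ldots,g\}}-\E_{\{1,\ldots,g-1\}}$ and $dX:=(d_gX)_{g\le G}\in\R^G$, so that $\V[X]=\E\|dX\|^2$. The vector $dX_i$ is supported on $S_i$ and depends only on the shocks in $S_i$. For any vectors $v_i$ supported on $S_i$, \eqref{eq:adm} and the Cauchy--Schwarz inequality in each coordinate give
\begin{equation}\label{eq:bessel}
\Big\|\sum_iw_iv_i\Big\|^2\le\sum_iw_i\|v_i\|^2.
\end{equation}
Take $v_i=dX_i$. Expectations give the first bound in (a). The second follows from taking $L^2$ norms and applying Burkholder's inequalities on both sides.

For (b), $d_gK_{ij}=0$ unless $i\in\G_g$ or $j\in\G_g$. Hence
\[
d_g\sum_{i,j}w_iw_jK_{ij}=\sum_{i\in\G_g}w_i\,d_gK_{i\cdot}+\sum_{j\in\G_g}w_j\,d_gK_{\cdot j}-\sum_{i,j\in\G_g}w_iw_j\,d_gK_{ij}.
\]
In each sum the weights total at most one. Square, apply Jensen's inequality, take expectations and sum over $g$.
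\end{proof}

\begin{lemma}\label{lem:clt}
Under Assumption~\ref{ass:class}(b), let $|f|\le CF$, where $f$ may vary along the sequence. Then $d_{BL}(\GG f,N(0,\V[\GG f]))\to0$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:moments}(a), $\V[\GG(f\ind{F>M})]\le C\Pb F^2\ind{F>M}$. It thus suffices to treat the case where $X_i:=f(W_i)-\E f(W_i)$ is bounded by a constant, which may be taken to be one. The martingale differences of $\sum_iw_iX_i$ form the vector $\Delta:=\sum_iw_i\,dX_i$, whose coordinates are bounded by $2$. By the martingale central limit theorem (Hall and Heyde, 1980, Theorem~3.2), applied along subsequences on which $\V[\GG f]$ converges, it suffices to show that
\begin{equation}\label{eq:qv}
\|\Delta\|^2-\E\|\Delta\|^2=o_p(\nu).
\end{equation}
Fix $L$, and put $v_i:=dX_i\ind{\|dX_i\|\le L}$ and $\Delta_L:=\sum_iw_iv_i$. Burkholder's inequality gives $\E\|dX_i\|^4\le C$. By \eqref{eq:bessel}, $\E\|\Delta-\Delta_L\|^2\le C\nu/L^2$, and so $\E\big|\|\Delta\|^2-\|\Delta_L\|^2\big|\le C\nu/L$.

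Let $K_{ij}:=\langle v_i,v_j\rangle$ and $\Gamma:=(\sqrt{w_iw_j}K_{ij})_{i,j}$. By \eqref{eq:bessel}, $0\preceq\Gamma\preceq L^2I$, and $\operatorname{tr}\Gamma\le L^2\nu$. Therefore
\[
\sum_iw_iK_{i\cdot}^2=\|\Gamma(\sqrt{w_j})_j\|^2\le L^4\nu,\qquad\sum_{i,j}w_iw_jK_{ij}^2=\operatorname{tr}\Gamma^2\le L^4\nu.
\]
Lemma~\ref{lem:moments}(b) gives $\V[\|\Delta_L\|^2]\le9L^4\nu$. Letting $\nu\to\infty$ and then $L\to\infty$ proves \eqref{eq:qv}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:minimax}}

By linear-programming duality, there are $y_g\ge0$ with $\sum_gy_g=G^*$ and $\sum_{g\in S_i}y_g\ge1$ for all $i$.

\emph{Part (a).} Fix a point $x_0$. Given a law $Q$, let shock $g$ hold a Poisson($y_g$) number of independent draws from $Q$. The clusters of observation $i$ hold at least one draw with probability $p_i\ge1-e^{-1}$. When they do, let $W_i$ copy the first such draw with probability $1/(2p_i)$, using a private coin. In all other cases let $W_i=x_0$. Every $W_i$ then has law $P=(Q+\delta_{x_0})/2$.

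The total number of draws has mean $G^*$, so it is at most $n=\lceil2G^*\rceil$ with probability at least $1/2$. Given that event, the data can be simulated from $n$ i.i.d.\ draws without knowing $Q$. An estimator $\widetilde P$ of $P$ thus yields the estimator $2\widetilde P-\delta_{x_0}$ of $Q$, with risk at most $4\E\|\widetilde P-P\|_\F$.

\emph{Part (b).} The upper bound is Corollary~\ref{cor:max}(c), and it is trivial if $G^*<4$. For laws on a shattered set of $d$ points, $\|\cdot\|_\F$ is the total variation distance. Its i.i.d.\ minimax risk is at least $c\min\{1,\sqrt{d/n}\}$ by Assouad's lemma. Apply part (a).

\emph{Part (c).} The upper bound is Lemma~\ref{lem:moments}(a). For the lower bound, let $\xi_g\sim N(\theta y_g,y_g)$ and $W_i=\sum_{g\in S_i}\xi_g/\sum_{g\in S_i}y_g$, which has mean $\theta$ and variance at most one. Even if all shocks were observed, $\sum_g\xi_g/G^*\sim N(\theta,1/G^*)$ would be sufficient for $\theta\in\R$. The minimax risk in that experiment is $1/G^*$. \qed

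\subsection{Proof of Theorem~\ref{thm:donsker}}

Let $\mathcal H$ be the class of all differences of elements of $\F\cup\{0\}$. Since $\E\|\WW_{\widehat\mu_k}\|_{\mathcal H}\le\gamma(\infty)\|F\|_{\Pb}\le C$, Theorem~\ref{thm:compare} and \eqref{eq:sym} give $\E\|\GG\|_{\mathcal H}\le C$.

\step1{Control the empirical distances}
By \eqref{eq:sym}, $\E\|\widehat\mu_k-\mu_k\|_{\mathcal H_M^2}\le CM/\sqrt{m_k}$. By both parts of Theorem~\ref{thm:compare}, the expected norms of $\Ph-\Pb$, $\mu_k-\Pb$ and $\widehat\mu_k-\Pb$ over $\mathcal H^2_M$ are then at most $CM/\sqrt\nu$. Removing the truncation adds at most $8\Pb F^2\ind{F>M}$. Hence
\begin{equation}\label{eq:squares}
\varepsilon_\nu:=\E\sup_{h\in\mathcal H}|(\Ph-\Pb)h^2|+\sup_k\E\sup_{h\in\mathcal H}|(\widehat\mu_k-\Pb)h^2|\to0.
\end{equation}

\step2{Establish equicontinuity}
By Markov's inequality, $\F(\delta,\Pb)\subset\F(2\delta,\widehat\mu_k)$ outside an event of probability at most $\varepsilon_\nu/\delta^2$. The Cauchy--Schwarz inequality gives
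\[
\E\|\WW_{\widehat\mu_k}\|_{\F(\delta,\Pb)}\le\|F\|_{\Pb}\big\{\gamma(2\delta)+\gamma(\infty)\sqrt{\varepsilon_\nu}/\delta\big\}\qquad\text{for every }k.
\]
By \eqref{eq:sym}, Theorem~\ref{thm:compare} and \eqref{eq:geom}, $\limsup\E\|\GG\|_{\F(\delta,\Pb)}\le C\gamma(2\delta)$. This proves (a).

\step3{Construct the Gaussian process}
Approximating $\Pb$ by its own empirical measures shows that every finite $\mathcal H_0\subset\F(\delta,\Pb)$ satisfies $\E\|\WW_{\Pb}\|_{\mathcal H_0}\le\gamma(2\delta)\|F\|_{\Pb}$, including for $\delta=\infty$. By Sudakov's minoration, for each $\delta>0$ the class $\F$ has a $\delta$-net in $L^2(\Pb)$ whose size is bounded along the sequence. For $f$ in the linear span of $\F$, Lemma~\ref{lem:moments}(a) gives
\[
\V[\GG f]\le\nu^{-1}\sum_iw_i\V[f(W_i)]\le\Pb f^2-(\Pb f)^2.
\]
This is the asserted covariance ordering. By Anderson's inequality, $\BB$ inherits the bounds just obtained for $\WW_{\Pb}$. It therefore has a tight version with uniformly continuous paths, and $\E\|\BB\|_{\F(\delta,\Pb)}\le C\gamma(2\delta)$.

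\step4{Conclude}
Replacing each $f$ by a nearest point of the $\delta$-net changes $\GG$ and $\BB$ by at most $C\gamma(2\delta)+o(1)$ in expected supremum norm. On the net, Lemma~\ref{lem:clt} and the Cram\'er--Wold device apply along any subsequence on which the covariance matrix converges. Thus $\limsup d_{BL}(\GG,\BB)\le C\gamma(2\delta)$, and (b) follows.

\step5{The converse}
Suppose that $\E\|\WW_{Q^j}\|_{\F(\delta_j,Q^j)}\ge c$ for finitely supported laws $Q^j$ and $\delta_j\downarrow0$. The $Q$-Brownian bridge is $h\mapsto\WW_Qh-(Qh)\WW_Q1$, so its expected norm over the same class is at least $c-\delta_j$. By the multinomial central limit theorem, a large enough i.i.d.\ sample from $Q^j$ has $\E\|\GG\|_{\F(\delta_j,Q^j)}\ge c-2\delta_j$. This contradicts (a). The same argument, with $|Qh|\le2F$, excludes $\gamma(\infty)=\infty$. \qed

\subsection{Proof of Corollary~\ref{cor:z}}

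Theorem~\ref{thm:donsker}(a) and Assumption~\ref{ass:z}(c) give $\sup_\tau\|\Pb\widehat\psi_\tau\|=o_p(1)$. By Assumption~\ref{ass:z}(a), $\eta:=\sup_\tau\|\widehat\theta(\tau)-\theta_o(\tau)\|=o_p(1)$. Equicontinuity and Assumption~\ref{ass:z}(b) then give $\sup_\tau\|\GG(\widehat\psi_\tau-\psi_\tau^o)\|=o_p(1)$. Hence, uniformly in $\tau$,
\[
\sqrt\nu\,H(\tau)\{\widehat\theta(\tau)-\theta_o(\tau)\}=-\GG\psi_\tau^o+o_p(1+\sqrt\nu\,\eta).
\]
It follows that $\sqrt\nu\,\eta=O_p(1)$, which gives the expansion. The map $z\mapsto(H(\tau)^{-1}z\psi^o_\tau)_\tau$ is Lipschitz on $\ell^\infty(\F)$, uniformly along the sequence, so Theorem~\ref{thm:donsker}(b) completes the proof. \qed

\subsection{Proof of Theorem~\ref{thm:boot}}

Equicontinuity, Assumption~\ref{ass:z}(b) and $\sqrt\nu\,\eta=O_p(1)$ give $\sup_\tau\|\widehat H(\tau)-H(\tau)\|=o_p(1)$. Let $\Omega$ be the covariance kernel of $\tau\mapsto\GG\psi_\tau^o$. Put $\mathbb M^*f:=\sum_i\sqrt{w_i/\nu}\,\zeta_if(W_i)$, and let $\E^*$ denote expectation given the data.

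\step1{Establish conditional equicontinuity}
For $A=I$, $\mathbb M^*$ has the conditional law of $\WW_{\Ph}$. For any $0\preceq A\preceq I$, Anderson's inequality and \eqref{eq:squares} therefore give
\[
\E^*\|\mathbb M^*\|_{\F(\delta,\Pb)}\le\gamma(2\delta)\|F\|_{\Ph}
\]
with probability tending to one, for each $\delta\in(0,\infty]$. Thus $\widehat\psi_\tau$ and $\widehat H$ may be replaced by $\psi^o_\tau$ and $H$, and it suffices to compare covariances on finite nets. For $A=I$, polarisation in \eqref{eq:squares} gives $\sup_{f,f'\in\F}|(\Ph-\Pb)(ff')|=o_p(1)$. In that case the conditional law of $\ZZ^*$ is within $o_p(1)$ of the law of $\ZZ^+(\tau):=-H(\tau)^{-1}\WW_{\Pb}\psi^o_\tau$.

\step2{Show that the sandwich is consistent}
Assume the conditions of part (b), and fix $\tau,\tau'$. For large $M$, $\check\theta(\tau)$ lies within $M/\sqrt\nu$ of $\theta_o(\tau)$ with probability close to one, and this ball contains a bounded number of lattice points. The same holds at $\tau'$. It therefore suffices to treat deterministic $t,t'$ in these balls.

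Let $f$ and $f'$ be coordinates of $\psi_\tau(\cdot\,;t)$ and $\psi_{\tau'}(\cdot\,;t')$. Their means at each $W_i$ are at most $C/\sqrt\nu$ in absolute value. Put $K_{ij}:=\ind{i\sim j}f(W_i)f'(W_j)$ and $n_i:=\sum_{j\sim i}w_j$, so that $n_i\le\nu$ and $\sum_iw_in_i=\pi\nu^2$. Observations sharing no cluster are independent, so
\[
\Big|\E\Big[\nu^{-1}\sum_{i,j}w_iw_jK_{ij}\Big]-\operatorname{Cov}(\GG f,\GG f')\Big|\le C\pi.
\]
Lemma~\ref{lem:moments}(a) gives $\|\sum_{j\sim i}w_jf'(W_j)\|_{L^4}\le C\sqrt{n_i}+Cn_i/\sqrt\nu\le C\sqrt{n_i}$. Hence $\E K_{i\cdot}^2\le Cn_i$, and likewise $\E K_{\cdot j}^2\le Cn_j$. Also $\E K_{ij}^2\le C\ind{i\sim j}$. By Lemma~\ref{lem:moments}(b), $\V[\nu^{-1}\sum_{i,j}w_iw_jK_{ij}]\le C\pi$. Finally, Lemma~\ref{lem:moments}(a) and Assumption~\ref{ass:z}(b) show that moving $t,t'$ to the true values changes the covariance by $o(1)$. Thus $\widehat\Omega(\tau,\tau')-\Omega(\tau,\tau')=o_p(1)$.

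\step3{Match the multiplier covariance}
Fix $L$, and let $\Psi:=[\Psi(\tau_1),\ldots,\Psi(\tau_L)]$ and $\widehat\Sigma:=\Psi'\Psi$. Let $\Sigma$ and $\Omega_L$ have blocks $\Pb(\psi^o_{\tau_l}\psi^{o\prime}_{\tau_m})$ and $\Omega(\tau_l,\tau_m)$, for $l,m\le L$. By \eqref{eq:squares} and Assumption~\ref{ass:z}(b), $\widehat\Sigma-\Sigma=o_p(1)$. Since $0\preceq\Omega_L\preceq\Sigma$, one can write $\Omega_L=\Sigma^{1/2}R\,\Sigma^{1/2}$ with $0\preceq R\preceq I$.

Take the polar decomposition $\Psi=O\widehat\Sigma^{1/2}$, with $O$ a partial isometry. The matrix $A=ORO'$ is feasible in \eqref{eq:Ahat}, and $\Psi'A\Psi=\widehat\Sigma^{1/2}R\,\widehat\Sigma^{1/2}=\Omega_L+o_p(1)$. By Step~2, the minimum in \eqref{eq:Ahat} is at most $2^{1-L}+o_p(1)$. As $L$ is arbitrary, the minimum is $o_p(1)$. Therefore
\[
\Psi(\tau_l)'\widehat A\Psi(\tau_m)-\Omega(\tau_l,\tau_m)=o_p(1)\qquad\text{for all }l,m.
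\]
By Assumption~\ref{ass:exact}, for each $\delta$ a fixed finite set of the $\tau_l$ gives a $\delta$-net of $\{\psi_\tau^o\}$ in $L^2(\Pb)$. Step~1 now proves the first assertion of part (b).

\step4{Deduce coverage}
Let $\widehat T$, $T$ and $T^+$ be the values of $z\mapsto\sup_\tau|b'z(\tau)|$ at $\sqrt\nu(\widehat\theta-\theta_o)$, $\ZZ$ and $\ZZ^+$. Theorem~3 of Chernozhukov, Chetverikov and Kato (2015) implies the following. If centred jointly Gaussian variables have variances in $[c,C]$ and expected maximum at most $C$, then their maximum falls in any interval of length $\epsilon<1/2$ with probability $O(\epsilon\sqrt{\log(1/\epsilon)})$, whatever their number. This applies to $T^+$ in part (a) and to $T$ in part (b). In part (b), the distribution function of $\widehat T$ and its bootstrap estimate are therefore both uniformly close to that of $T$, which gives exact coverage.

In part (a), let $q_\beta$ be the $\beta$-quantile of $T^+$, and fix a small $\beta>0$. There is $\epsilon>0$ such that $c^*\ge q_{1-\alpha-\beta}\ge q_{1-\alpha-2\beta}+\epsilon$ with probability tending to one. Corollary~\ref{cor:z} and Anderson's inequality give
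\[
\Pr[\widehat T\le c^*]\ge\Pr[T\le q_{1-\alpha-2\beta}]-o(1)\ge\Pr[T^+\le q_{1-\alpha-2\beta}]-o(1)\ge1-\alpha-2\beta-o(1).
\]
Let $\beta\downarrow0$. \qed

\subsection{Proof of Proposition~\ref{prop:limits}}

Write $\xi_{ij}=\xi_{ji}$ for the shock of the pair $\{i,j\}$.

\emph{Part (a).} Let $P$ be the law of an infinite sequence of independent uniforms. Let $\F$ consist of the finite sets of sequences in which every two members have some coordinate value in common. Each such set has $P$-measure zero. Almost surely no two points of an i.i.d.\ sample share a value, so $\|P_n-P\|_\F=1/n$ and $\F$ is $P$-Donsker. Now let the shocks be uniform, and let $W_i$ list $\xi_{ij}$ for $j\ne i$, followed by private uniforms. Then $W_i\sim P$, and the set $\{W_1,\ldots,W_N\}$ belongs to $\F$.

\emph{Part (b).} Under one law let $W_i=(N-1)^{-1/2}\sum_{j\ne i}\xi_{ij}$, with standard normal shocks. Its covariance matrix is $\{(N-2)I+\mathbf1\mathbf1'\}/(N-1)$. Under a second law let the $W_i$ be i.i.d.\ $N(0,(N-2)/(N-1))$. In both cases the sample mean is independent of the residual vector, and the residual vector has the same distribution. The variance of $\GG f$ equals $1$ under the first law and tends to $1/2$ under the second. The two sequences are thus mutually contiguous, and no statistic can converge in probability to different constants under them. \qed

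\section{Proof of Proposition~\ref{prop:models}}\label{app:models}

The three score classes have polynomial uniform covering numbers by the standard VC permanence rules; see the proof of Lemma~S.3.1 in Yomakou, Taamouti and Tsyawo (2026). Hence $J(1)<\infty$, and the moment bound completes Assumption~\ref{ass:class}.

In each model, the Jacobian of $t\mapsto\E\psi_\tau(W_i;t)$ is $-\E[X_iX_i'\lambda_i(X_i't)]$. Here $\lambda_i$ is $\Lambda'$ for DR, the conditional density for QR, and $\tau+(1-2\tau)\Pr[Y_i\le\cdot\mid X_i]$ for ER. In each case $\lambda_i$ is non-negative, bounded and Lipschitz. Since $\E\|X_i\|^4\le C$, the Jacobian is bounded and Lipschitz in $t$. This gives the expansion in Assumption~\ref{ass:z}(b) and the bound on individual means in Assumption~\ref{ass:exact}.

On $\{\|X_i\|\le M\}$, $\lambda_i(X_i'\theta_o(\tau))$ is bounded away from zero, and $\Pb\|X\|^2\ind{\|X\|>M}\le C/M^2$. Taking $M$ large gives $-H(\tau)\succeq cI$. For a unit vector $u$, the map $s\mapsto-u'\Pb\psi_\tau(\cdot\,;\theta_o(\tau)+su)$ vanishes at zero, is non-decreasing, and has slope at least $c/2$ near zero. This proves the separation in Assumption~\ref{ass:z}(a).

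It remains to check continuity in $L^2$. The DR and ER scores are Lipschitz in $t$ with constant $C\|X\|^2$. For QR, the bounded density gives $\E\|\psi_\tau(W_i;t)-\psi_\tau(W_i;t')\|^2\le C\|t-t'\|$. The QR and ER scores are Lipschitz in $\tau$ with constant $F$. For DR and $\tau<\tau'$, the model gives
\[
\E\|X_i\|^2\ind{\tau<Y_i\le\tau'}=\E\|X_i\|^2\{\Lambda(X_i'\theta_o(\tau'))-\Lambda(X_i'\theta_o(\tau))\}\le C\|\theta_o(\tau')-\theta_o(\tau)\|.
\]
Since $\theta_o$ is uniformly continuous, the remaining conditions of Assumptions~\ref{ass:z}(b) and~\ref{ass:exact} follow. \qed

\end{document}
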